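# A Short Proof of the Risk Expansion for Local Likelihood on a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suzuki (2009) expanded the Kullback–Leibler risk of a kernel-weighted maximum likelihood estimator on an embedded manifold, and expressed its bias through a weighted Laplacian. We give a short, self-contained proof. We choose coordinates in which the ambient distance to the target point is exactly the coordinate norm, so that no curvature term and no derivative of the kernel appears. We then expand the loss at the true parameter, where it is a quadratic form. We state the regularity conditions that the original argument leaves implicit, and we also derive the variance term and the optimal window width.

## 1 Introduction

Let $\Theta$ be a compact smooth $\ell$-dimensional embedded submanifold of $\mathbf R^m$, possibly with boundary. It has an induced metric $\tilde g$, a volume measure $\sigma$ and a Laplacian

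$$\Delta_\Theta f=|\tilde g|^{-1/2}\,\partial_i\big(|\tilde g|^{1/2}\tilde g^{ij}\partial_jf\big).$$

We observe i.i.d. pairs $(\theta_k,x_k)$, $k=1,\dots,N$. The point $\theta_k$ has density $\pi$ with respect to $\sigma$. Given $\theta_k=\theta'$, the response $x_k$ has density $q_{\theta'}=p_{\iota(\theta')}$, where $\{p_\nu:\nu\in\mathcal U\}$ is a parametric model and $\iota$ is smooth. Following Suzuki (2009), we work in coordinates and regard $\mathcal U$ as a subset of $\mathbf R^d$.

Fix an interior point $\theta\in\Theta$ and put $\mu=\iota(\theta)$. For a kernel $K$ and a window width $h=h_N\to0$, let $K_h(t)=h^{-\ell}K(t^2/h^2)$ and

$$\hat\mu=\operatorname*{arg\,max}_{\nu\in\mathcal U}\sum_{k=1}^NK_h(\|\theta_k-\theta\|)\log p_\nu(x_k).$$

The main theorem of Suzuki (2009, Theorem 2) splits the risk $\mathrm E\,D(p_\mu\|p_{\hat\mu})$ into an explicit bias term of order $h^4$ and a variance term.

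The original proof imports a kernel expansion from Hein, Audibert, and von Luxburg (2007, Proposition 22), and asserts that it extends to less smooth kernels and functions. That expansion involves the scalar curvature and the second fundamental form, which cancel after normalization. The proof then expands the divergences in terms of a locally averaged density. This produces several multiples of an integral $\int Q^2/p_\mu$, which also cancel.

Our purpose is to prove the theorem without creating any of these terms. We make two changes.

1. We use a chart $y$ in which $\|\theta'-\theta\|=\|y\|$ exactly. The kernel expansion then follows from Taylor's formula as it does in $\mathbf R^\ell$, for kernels that need not be continuous or monotone.
2. We expand the loss once, at $\mu$. The theorem then amounts to expanding a square, and the bias is read off from the score equation.

The original statement lists conditions on $K$, $\pi$ and $q_{\theta'}$ only. Its proof also uses regularity of the model and takes expectations of stochastic remainders. Without some hypothesis permitting this, the statement is false (Remark 2). Assumptions 3 and 4 spell out these steps. We show that our tail conditions are necessary for Suzuki's final formulas (Remark 3), and we verify them for two classes of models (Lemma 3).

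We know of no other proof of the theorem, but its geometric ingredient has been studied extensively. Coifman and Lafon (2006) use projection onto the tangent plane and expand a smooth kernel. Bae and Polonik (2026, Theorem 3.5) treat the Gaussian kernel. Guérin, Nguyen, and Tran (2022) allow kernels of bounded variation and $C^3$ functions. They first treat the geodesic distance and then bound the effect of replacing it by the ambient distance. The last two papers give estimates that are uniform in $\theta$, which we do not need. For kernels of the *geodesic* distance, normal coordinates already reduce the problem to a Euclidean one; see Lee, Ryu, Lee, and Jeon (2026, Lemma A.1). Our chart does the same for the ambient distance, so the comparison of distances disappears.

The tools themselves are classical. The chart is an instance of the Morse lemma, constructed with a matrix square root as in Palais (1963), and such charts are familiar from Laplace's method. Subtracting $f(\theta)$ before averaging $f$ is standard for graph Laplacians. The quadratic approximation of the divergence is in Kullback (1959). Linearizing the score is the usual approach to local likelihood (Staniswalis, 1989; Aerts & Claeskens, 1997).

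Section 2 gives the assumptions and the kernel expansion. Section 3 proves the main theorem and derives the optimal window width. Section 4 evaluates the variance term and is not used in the proof of the main theorem.

## 2 Preliminaries

The first two assumptions follow from Assumptions 1 and 2 of Suzuki (2009).

**Assumption 1** *$K$ is measurable, $0\le K(t)\le ce^{-\alpha t}$ for some $c,\alpha>0$, and the constant $C_1$ below is positive.*

**Assumption 2** *$\pi\in C^2(\Theta)$ is positive, and $\theta'\mapsto q_{\theta'}(x)$ belongs to $C^2(\Theta)$ for every $x$.*

Put

$$C_1=\int_{\mathbf R^\ell}K(\|u\|^2)\,\mathrm du,\qquad C_2=\int_{\mathbf R^\ell}K(\|u\|^2)u_1^2\,\mathrm du,\qquad C_3=\int_{\mathbf R^\ell}K(\|u\|^2)^2\,\mathrm du.$$

Define the local integral, the local average and the weighted Laplacian by

$$I_hf=\int_\Theta K_h(\|\theta'-\theta\|)f(\theta')\pi(\theta')\,\mathrm d\sigma(\theta'),\qquad A_hf=\frac{I_hf}{I_h1},$$

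$$\Delta_2f=\Delta_\Theta f+2\tilde g^{ij}(\partial_i\log\pi)\,\partial_jf .$$

**Theorem 1** *Under Assumptions 1 and 2, the following hold for bounded measurable $f$.*

1. *If $f(\theta',\nu)$ is continuous at $(\theta,\mu)$, then $I_hf(\cdot,\nu)\to C_1\pi(\theta)f(\theta,\mu)$ as $(h,\nu)\to(0,\mu)$. Hence $A_hf(\cdot,\nu)\to f(\theta,\mu)$.*
2. *If $f(\theta')$ is $C^2$ near $\theta$, then*

$$A_hf=f(\theta)+\frac{C_2h^2}{2C_1}\Delta_2f(\theta)+o(h^2).$$

**Proof** After a rigid motion, $\theta=0$ and $\Theta$ is locally the graph $\{(z,\varphi(z))\}$ of a smooth map with $\varphi(0)=0$ and $\varphi'(0)=0$. Write $\varphi(z)=F(z)z$, where $F(z)=\int_0^1\varphi'(tz)\,\mathrm dt=O(\|z\|)$, and set

$$y=\big(I+F(z)^\top F(z)\big)^{1/2}z .$$

Then $\|y\|^2=\|z\|^2+\|\varphi(z)\|^2$, which is the squared ambient distance to $\theta$. The map $z\mapsto y$ is smooth with Jacobian matrix $I+O(\|z\|^2)$, so $y$ is a chart near $\theta$. The metric is $I+\varphi'^\top\varphi'=I+O(\|z\|^2)$ in the coordinates $z$. Therefore, in the coordinates $y$,

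$$\tilde g(y)=I+O(\|y\|^2).\tag{1}$$

Since $\Theta$ is embedded, for small $r$ the ball $\|y\|\le r$ represents all points of $\Theta$ within distance $r$ of $\theta$. Put $\rho=\pi|\tilde g|^{1/2}$ and substitute $y=hu$. This gives

$$I_hf=\int_{\|u\|\le r/h}K(\|u\|^2)\,(f\rho)(hu)\,\mathrm du+O\big(h^{-\ell}e^{-\alpha r^2/h^2}\sup|f|\big).\tag{2}$$

Part 1 follows by dominated convergence.

For part 2, apply (2) to $f-f(\theta)$ and expand $G=(f-f(\theta))\rho$ to second order at $0$. The constant term vanishes. The linear and off-diagonal quadratic terms integrate to zero by symmetry. The remainder is $o(\|y\|^2)$ at $0$ and is bounded by a multiple of $\|y\|^2$ on the ball, so it contributes $o(h^2)$ by dominated convergence. Thus

$$I_h(f-f(\theta))=\frac{C_2h^2}{2}\sum_i\partial_i^2G(0)+o(h^2).$$

By (1), the metric equals $I$ and has vanishing first derivatives at $0$. Hence

$$\sum_i\partial_i^2G(0)=\sum_i\big(\pi\,\partial_i^2f+2\,\partial_i\pi\,\partial_if\big)(0)=\pi(\theta)\Delta_2f(\theta).$$

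Dividing by $I_h1\to C_1\pi(\theta)$ completes the proof. □

Define the averaged density and its leading correction by

$$\bar q_\theta(x)=A_h\big(q_\cdot(x)\big),\qquad Q(x)=\frac{C_2}{C_1}\Delta_2\big(q_\cdot(x)\big)(\theta).$$

**Remark 1** Part 2 with $f=q_\cdot(x)$ gives $\bar q_\theta=q_\theta+\frac12h^2Q+o(h^2)$, which is Theorem 1 of Suzuki (2009). We will instead apply part 2 to the mean score, so this remainder never has to be integrated over $x$.

Write $\lambda_\nu=\log p_\nu$, let $\nabla$ denote differentiation in $\nu$, and put

$$R(\nu)=D(p_\mu\|p_\nu)=\int p_\mu(\lambda_\mu-\lambda_\nu)\,\mathrm dx,\qquad \bar L(\nu)=\int\bar q_\theta(\lambda_\mu-\lambda_\nu)\,\mathrm dx .$$

Let $\bar\mu$ minimize $D(\bar q_\theta\|p_\nu)$, or equivalently $\bar L(\nu)$. As in the original, $\bar\mu$ and a measurable choice of $\hat\mu$ are taken to exist. Set

$$v=\bar\mu-\mu,\qquad \delta=\hat\mu-\bar\mu,\qquad b=\int Q\,\nabla\lambda_\mu\,\mathrm dx,\qquad s=-\int\bar q_\theta\nabla^2\lambda_{\bar\mu}\,\mathrm dx .$$

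For a matrix $S$ we write $\|u\|_S^2=u^\top Su$.

**Assumption 3** *There is a compact convex neighborhood $V\subset\mathcal U$ of $\mu$ in $\mathbf R^d$ such that the following hold.*

1. *$\lambda_\nu(x)$ is $C^2$ in $\nu\in V$. The two expressions for the Fisher information,*
$$g=-\int p_\mu\nabla^2\lambda_\mu\,\mathrm dx=\int p_\mu\nabla\lambda_\mu\nabla\lambda_\mu^\top\,\mathrm dx,$$
*agree and are positive definite.*
2. *$R$ and $\bar L$ can be differentiated twice on $V$ under the integral sign, and in the resulting integrals $A_h$ commutes with integration over $x$. The functions*
$$\psi(\theta')=\int q_{\theta'}\nabla\lambda_\mu\,\mathrm dx,\qquad H(\theta',\nu)=-\int q_{\theta'}\nabla^2\lambda_\nu\,\mathrm dx$$
*are bounded on $\Theta$ and $\Theta\times V$, and $H$ is continuous at $(\theta,\mu)$. Near $\theta$, $\psi$ is $C^2$ with derivatives computed under the integral sign.*
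3. *$\bar\mu\to\mu$.*

The original proof uses conditions of this kind when it inverts $g$, integrates Taylor expansions term by term, and discards terms of order $\|v\|^3$.

**Assumption 4** *The quantity $r_N=h^4+\mathrm E\|\delta\|^2$ is finite, and for every $\varepsilon>0$,*

$$\tau_N(\varepsilon):=\mathrm E\Big[\big(R(\hat\mu)+\|\hat\mu-\mu\|^2\big)\mathbf 1\{\|\hat\mu-\mu\|>\varepsilon\}\Big]=o(r_N).$$

The original proof of the main theorem begins by replacing $\mathrm E[o_p(\|\delta\|^2)]$ with $o(\mathrm E\|\delta\|^2)$. Assumption 4 asks for no more than one instance of that rule. Indeed, for a consistent estimator the variable in brackets vanishes with probability tending to one, so it is $o_p(\|\delta\|^2)$.

## 3 Asymptotic risk and optimal window width

We need one lemma for the bias and one for the loss. Each is a single Taylor expansion, and both are proved in Appendix A.

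**Lemma 1** *Under Assumptions 1–3, $s\to g$ and $v=\frac12h^2g^{-1}b+o(h^2)$.*

**Lemma 2** *Under Assumptions 1–4, $\mathrm E\,R(\hat\mu)=\frac12\mathrm E\|\hat\mu-\mu\|_g^2+o(r_N)$.*

Put

$$\gamma=b^\top g^{-1}b=g^{ij}\int Q\,\frac{\partial\log p_\mu}{\partial\mu^i}\,\mathrm dx\int Q\,\frac{\partial\log p_\mu}{\partial\mu^j}\,\mathrm dx .$$

**Theorem 2** *Under Assumptions 1–4,*

$$\mathrm E\,D(p_\mu\|p_{\hat\mu})=\frac{h^4}{8}\gamma+\frac{h^2}{2}\,b^\top\mathrm E\delta+\frac12\mathrm E\|\delta\|_s^2+o\big(h^4+\mathrm E\|\delta\|^2\big).\tag{3}$$

*In particular, Suzuki's expansion holds:*

$$\begin{aligned}\mathrm E\,D(p_\mu\|p_{\hat\mu})={}&\frac{h^4}{8}\gamma+\frac12\mathrm E\big[(\hat\mu-\bar\mu)^i(\hat\mu-\bar\mu)^j\big]s_{ij}\\&+o\big(h^4+\mathrm E\|\hat\mu-\bar\mu\|^2+\|\mathrm E[\hat\mu-\bar\mu]\|\big).\end{aligned}\tag{4}$$

**Proof** Since $\hat\mu-\mu=v+\delta$ and $v$ is deterministic, Lemma 2 gives

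$$\mathrm E\,R(\hat\mu)=\tfrac12\|v\|_g^2+v^\top g\,\mathrm E\delta+\tfrac12\mathrm E\|\delta\|_g^2+o(r_N).$$

Insert the expansion of $v$ from Lemma 1, and replace $g$ by $s$ in the third term. Because $h^2\|\mathrm E\delta\|\le r_N$, all errors are $o(r_N)$. This proves (3). The second term of (3) is $O(h^2\|\mathrm E\delta\|)$, which gives (4). □

**Remark 2** Assumption 4 cannot be dropped. Take $p_\nu(x)=\nu^{-1}e^{-x/\nu}$ for $x,\nu>0$, with $\iota\equiv1$ and $K=\mathbf 1_{[0,1]}$. Suzuki's stated assumptions and our Assumption 3 hold. Here $\bar\mu=1$, and $\hat\mu$ is the mean of the responses in the window (take $\hat\mu=1$ if the window is empty). Thus $\mathrm E\delta^2\le1$, and the right side of (4) is finite. For small $h$, the window contains exactly one observation with positive probability. On that event $R(\hat\mu)=\log x+1/x-1$ with $x$ standard exponential, so the left side of (4) is infinite.

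Now put $B=C_1^2/C_3$, and let $n=B\pi(\theta)Nh^\ell$ be the effective sample size. Under the conditions of Proposition 1 below, which include $n\to\infty$,

$$\mathrm E\|\delta\|_s^2=\frac dn+o(n^{-1}),\qquad \mathrm E\delta=o(n^{-1/2}).\tag{5}$$

Since $h^2n^{-1/2}\le h^4+n^{-1}$, formula (3) becomes

$$\mathrm E\,D(p_\mu\|p_{\hat\mu})=\frac{\gamma h^4}{8}+\frac{d}{2B\pi(\theta)Nh^\ell}+o(h^4+n^{-1}).\tag{6}$$

Keeping the factor $h^2$ in the cross term of (3) saves a further step here. The second-order estimate $\mathrm E\delta=O(n^{-1})$ used in the original is no longer needed.

If $\gamma>0$, the leading part of (6) is minimized at

$$h_N^*=\Big(\frac{d\ell}{B\pi(\theta)\gamma N}\Big)^{1/(\ell+4)},$$

and the risk at this width is

$$\gamma^{\frac{\ell}{\ell+4}}\Big(\frac{d}{B\pi(\theta)N}\Big)^{\frac4{\ell+4}}\Big(\frac12\ell^{-\frac{\ell}{\ell+4}}+\frac18\ell^{\frac4{\ell+4}}\Big)(1+o(1)).$$

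The factor $1/8$ is missing from the corresponding display in Suzuki (2009).

If $\gamma=0$, take $h=tN^{-1/(\ell+4)}$. Then $N^{4/(\ell+4)}$ times the risk tends to $d/(2B\pi(\theta)t^\ell)$. As $t$ can be arbitrarily large, the optimal risk is $o(N^{-4/(\ell+4)})$.

## 4 Asymptotic behavior of the estimator

### 4.1 Limit distribution and variance

For the variance, the original appeals to the standard theory of M-estimators. We give a direct argument under a domination condition of the usual kind.

**Assumption 5** *There are functions $q^*$ and $M\ge1$ with $\int M^2q^*\,\mathrm dx<\infty$ such that $q_{\theta'}\le q^*$ for $\theta'\in\Theta$ and $\|\nabla\lambda_\nu\|+\|\nabla^2\lambda_\nu\|\le M$ for $\nu\in V$.*

Below, $C$ denotes a constant independent of $N$. Uniform integrability refers to all sufficiently large $N$.

**Proposition 1** *Let Assumptions 1–3 and 5 hold, and let $n\to\infty$. If $\hat\mu\to\mu$ in probability, then $\sqrt n\,\delta\rightsquigarrow\mathcal N(0,g^{-1})$. If $n\|\delta\|^2$ is uniformly integrable, then (5) holds.*

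**Proof** Put

$$w_k=\frac{K_h(\|\theta_k-\theta\|)}{I_h1},\qquad \hat L(\nu)=\frac1N\sum_kw_k(\lambda_\mu-\lambda_\nu)(x_k).$$

Then $\hat\mu$ minimizes $\hat L$, $\mathrm E\hat L=\bar L$ on $V$, and $w_k/N\le C/n$. Suppose $f_\nu(x)$ is continuous in $\nu$ and $|f_\nu|\le M^2$. Then $\int q_{\theta'}f_\nu\,\mathrm dx$ is bounded and continuous in $(\theta',\nu)$. Part 1 of Theorem 1, applied to the kernel $K^2$, gives

$$\frac nN\,\mathrm E\big[w_1^2f_{\bar\mu}(x_1)\big]\to B\pi(\theta)\frac{C_3\pi(\theta)}{(C_1\pi(\theta))^2}\int p_\mu f_\mu\,\mathrm dx=\int p_\mu f_\mu\,\mathrm dx.\tag{7}$$

Since $\nabla\bar L(\bar\mu)=0$ for large $N$, the vector $\xi=-\sqrt n\,\nabla\hat L(\bar\mu)$ is a sum of $N$ centered i.i.d. terms. Its covariance tends to $g$ by (7). The $k$th term has norm at most $CM(x_k)/\sqrt n$. Hence, for each fixed $t$, the Lindeberg sum is eventually at most

$$\frac nN\,\mathrm E\big[w_1^2M(x_1)^2\mathbf 1\{M(x_1)>t\}\big]\to\int_{M>t}M^2p_\mu\,\mathrm dx .$$

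The limit tends to zero as $t\to\infty$, so $\xi\rightsquigarrow\mathcal N(0,g)$.

The matrix $\nabla^2\hat L(\mu)$ has mean $A_hH(\cdot,\mu)\to g$, and its entries have variance $O(1/n)$ by (7). Moreover, for every $N$,

$$\mathrm E\sup_{\|\nu-\mu\|\le\varepsilon}\|\nabla^2\hat L(\nu)-\nabla^2\hat L(\mu)\|\le\int q^*\sup_{\|\nu-\mu\|\le\varepsilon}\|\nabla^2\lambda_\nu-\nabla^2\lambda_\mu\|\,\mathrm dx,$$

and the right side tends to zero with $\varepsilon$. By consistency, with probability tending to one,

$$0=\sqrt n\,\nabla\hat L(\hat\mu)=-\xi+(g+o_p(1))\sqrt n\,\delta .$$

Slutsky's lemma proves the first claim. Uniform integrability of $n\|\delta\|^2$ implies consistency, and it makes the first two moments of $\sqrt n\,\delta$ converge to those of the limit. As $s\to g$, this gives (5). □

### 4.2 The tail conditions

**Remark 3** The two tail conditions lose no generality. Under Assumptions 1–3 and 5 with $n\to\infty$, Suzuki's variance formula (the first part of (5)) and the risk formula (6) together imply both Assumption 4 and uniform integrability of $n\|\delta\|^2$.

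To see this, note that the variance formula implies consistency. Thus $n\|\delta\|_s^2$ converges in law to $\chi_d^2$, and its mean converges to $d$. Being nonnegative, it is uniformly integrable. Hence all of (5) holds, and $r_N\asymp h^4+n^{-1}$. Put

$$X=R(\hat\mu)/r_N,\qquad Y=\|\hat\mu-\mu\|_g^2/(2r_N).$$

By Lemma 1, $Y$ is uniformly integrable. Taylor's formula gives $X-Y\to0$ in probability, while (5) and (6) give $\mathrm E(X-Y)\to0$. Since $(Y-X)^+\le Y$, we get $\mathrm E(Y-X)^+\to0$, and therefore $\mathrm E|X-Y|\to0$. So $X+Y$ is uniformly integrable, and consistency yields $\tau_N(\varepsilon)=o(r_N)$.

The next lemma verifies these conditions, and the convergence of $\bar\mu$, for compact models and for log-concave models. It is proved in Appendix A.

**Lemma 3** *Let Assumptions 1, 2, 3.1, 3.2 and 5 hold, and let $n\to\infty$. Suppose that $R>0$ on $V\setminus\{\mu\}$ and that $\int M^aq^*\,\mathrm dx<\infty$ for some $a>\max(d,4)$. Suppose also that either*

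- *(i) $\mathcal U=V$, or*
- *(ii) $\mathcal U$ is convex, $\lambda_\nu(x)$ is concave in $\nu$, and $\mathrm E[R(\hat\mu)^2+\|\hat\mu\|^4]$ is bounded.*

*Then Assumptions 3.3 and 4 hold, and $n\|\delta\|^2$ is uniformly integrable. Consequently (3)–(6) hold.*

**Example 1** Let $p_\nu=\mathcal N(\nu,I)$ with $\mathcal U=\mathbf R^d$, and let $V$ be a ball around $\mu$. We can take $M=C(1+\|x\|)$ and $q^*=Ce^{-\|x\|^2/4}$. Here $R(\nu)=\frac12\|\nu-\mu\|^2$, and $\hat\mu$ is the weighted mean of the $x_k$ (take $\hat\mu=0$ if all weights vanish). Jensen's inequality, conditionally on the $\theta_k$, bounds $\mathrm E\|\hat\mu\|^4$, so case (ii) applies. Since $g=I$ and $\psi=\iota-\mu$, formula (6) holds with $\gamma=(C_2/C_1)^2\|\Delta_2\iota(\theta)\|^2$.

## 5 Conclusion and discussion

The main theorem follows from one change of coordinates and three Taylor expansions: of the integrand in the local average, of the population score, and of the loss. The argument uses no geodesics, curvature, derivatives of the kernel or third derivatives of the likelihood. It also does not require $\int Q^2/p_\mu$ to be finite.

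The proof explains why only the component of $Q$ tangent to the model affects the risk. To leading order, averaging moves the population maximizer only through the mean score $\psi$, and $\Delta_2\psi(\theta)$ is proportional to $\int Q\,\nabla\lambda_\mu\,\mathrm dx$.

Like the original, our result concerns interior points. At a boundary point the domain of integration in (2) is not symmetric, and the linear term need not vanish.

## A Proofs of the lemmas

**Proof of Lemma 1**

We have $\psi(\theta)=-\nabla R(\mu)=0$, because $\mu$ minimizes $R$. Also $b=(C_2/C_1)\Delta_2\psi(\theta)$ by Assumption 3.2. The two parts of Theorem 1 give

$$-\nabla\bar L(\mu)=A_h\psi=\tfrac12h^2b+o(h^2),\qquad \nabla^2\bar L(\nu)=A_hH(\cdot,\nu)\to g\quad\text{as }(h,\nu)\to(0,\mu).\tag{8}$$

Since $\bar\mu\to\mu$, we get $s=\nabla^2\bar L(\bar\mu)\to g$. For large $N$ the minimizer $\bar\mu$ is interior to $V$, so

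$$0=\nabla\bar L(\bar\mu)=\nabla\bar L(\mu)+(g+o(1))v .$$

Solving for $v$ proves the lemma. □

**Proof of Lemma 2**

At $\mu$, the function $R$ has value $0$, gradient $0$ and Hessian $g$. Given $\eta>0$, there is therefore an $\varepsilon>0$ such that, for all $\nu\in\mathcal U$,

$$\big|R(\nu)-\tfrac12\|\nu-\mu\|_g^2\big|\le\eta\|\nu-\mu\|^2+(1+\|g\|)\big(R(\nu)+\|\nu-\mu\|^2\big)\mathbf 1\{\|\nu-\mu\|>\varepsilon\}.$$

Put $\nu=\hat\mu$ and take expectations. By Lemma 1,

$$\mathrm E\|\hat\mu-\mu\|^2\le2\|v\|^2+2\mathrm E\|\delta\|^2\le Cr_N.$$

By Assumption 4, the total error is at most $C\eta r_N+o(r_N)$. Since $\eta$ is arbitrary, the lemma follows. □

**Proof of Lemma 3**

We use two classical inequalities. Combining such inequalities to bound moments of estimators is a known technique; see Yoshida (2011).

- *Rosenthal (1970).* For independent centered variables $Y_k$ and $a\ge2$,
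$$\mathrm E\Big|\sum Y_k\Big|^a\le C_a\Big[\Big(\sum\mathrm EY_k^2\Big)^{a/2}+\sum\mathrm E|Y_k|^a\Big].$$
- *Sobolev embedding (Adams & Fournier, 2003, Theorem 4.12).* For a compact convex $V\subset\mathbf R^d$ with nonempty interior, $a>d$ and $f\in C^1(V)$,
$$\sup_V|f|^a\le C_{V,a}\int_V\big(|f|^a+\|\nabla f\|^a\big)\,\mathrm d\nu.$$

*Population objective.* By part 1 of Theorem 1,

$$\sup_V|\bar L-R|\le\operatorname{diam}(V)\,A_h\Big(\int M|q_\cdot-q_\theta|\,\mathrm dx\Big)\to0.$$

Hence, for each small $\varepsilon>0$, the function $\bar L$ is eventually bounded below by a positive constant on $\{\nu\in V:\|\nu-\mu\|\ge\varepsilon\}$. Since $\bar L(\mu)=0$, convexity in case (ii) makes $\bar L$ positive outside $V$ as well. Thus $\bar\mu\to\mu$ in both cases.

Combine this lower bound away from $\mu$ with $\bar L(\bar\mu)\le0$ and the Hessian limit in (8) near $\mu$. We obtain a $c_0>0$ such that, for large $N$,

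$$\bar L(\nu)-\bar L(\bar\mu)\ge c_0\|\nu-\bar\mu\|^2\qquad(\nu\in V).\tag{9}$$

*Fluctuation.* Let $W=\sup_V\|\nabla(\hat L-\bar L)\|$. The bound $w_k/N\le C/n$ gives

$$\sum_k\mathrm E\big(w_kM(x_k)/N\big)^j\le(C/n)^{j-1}\int M^jq^*\,\mathrm dx\qquad(j=2,a).$$

By Rosenthal's inequality, each first and second derivative of $\hat L-\bar L$ has $a$th absolute moment $O(n^{-a/2})$, uniformly on $V$. Sobolev's inequality and Fubini's theorem then give $\mathrm EW^a=O(n^{-a/2})$.

*The estimator.* If $\nu\in V$ and $\hat L(\nu)\le\hat L(\bar\mu)$, then (9) gives $c_0\|\nu-\bar\mu\|^2\le W\|\nu-\bar\mu\|$. Thus $\|\delta\|\le W/c_0$ whenever $\hat\mu\in V$.

If $\hat\mu\notin V$, we are in case (ii). By convexity of $\hat L$, the same bound applies to the point where the segment from $\bar\mu$ to $\hat\mu$ leaves $V$. So $W$ exceeds a fixed positive constant on this event. In both cases, Markov's inequality yields

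$$\mathrm P(\|\hat\mu-\mu\|>\varepsilon)=O(n^{-a/2})\qquad\text{for every }\varepsilon>0.$$

The expectation $\mathrm E[R(\hat\mu)^2+\|\hat\mu\|^4]$ is bounded in case (i) too, by compactness. The Cauchy–Schwarz inequality therefore gives $\tau_N(\varepsilon)=O(n^{-a/4})=o(n^{-1})$.

Finally, choose $\varepsilon$ so that $V$ contains the closed $\varepsilon$-ball around $\mu$. For large $N$ we have $\|v\|\le\varepsilon$, and so

$$n\|\delta\|^2\le nW^2/c_0^2+4n\|\hat\mu-\mu\|^2\mathbf 1\{\|\hat\mu-\mu\|>\varepsilon\}.$$

The first term is bounded in $L^{a/2}$, and the second tends to zero in $L^1$. Hence $n\|\delta\|^2$ is uniformly integrable. Proposition 1 now gives $\mathrm E\|\delta\|^2\asymp n^{-1}$, so $\tau_N(\varepsilon)=o(r_N)$ for every $\varepsilon>0$. □
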